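# A one-step proof of local convergence of the inexact Josephy–Newton method at semistable solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov proved that the inexact Josephy–Newton method, with steps of suitably bounded length, converges locally superlinearly to a semistable solution of a generalized equation. They assume that the derivative is continuous at the solution, that the subproblems have small solutions, and that the perturbations are of higher than first order. The rate is quadratic if the derivative is Lipschitz with respect to the solution and the perturbations are of second order. We give a shorter proof of this theorem, with the same assumptions and conclusions. Each step is measured by the radius of the smallest ball around the solution that contains both of its ends. A single estimate in terms of this radius yields existence of trajectories, their convergence, and both rates. The only outside result used is the mean value inequality.

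**Keywords** Generalized equation · Josephy–Newton method · Inexact Newton method · Semistability · Superlinear convergence

## 1 Introduction

This note concerns Newton-type iterations for the generalized equation (GE)

$$\Phi(z)+N(z)\ni 0, \tag{1.1}$$

with a single-valued part $\Phi:\mathbf R^s\to\mathbf R^s$ and an arbitrary set-valued part $N:\mathbf R^s\to 2^{\mathbf R^s}$. The *Josephy–Newton method* (JNM) [8] linearizes $\Phi$ at the current iterate $z^k$ and leaves $N$ unchanged. Its *inexact* version (iJNM), due to Izmailov and Solodov [6], takes for $z^{k+1}$ a solution $z$ of

$$\Phi(z^k)+\Phi'(z^k)(z-z^k)+\Omega(z^k,z-z^k)+N(z)\ni 0, \tag{1.2}$$

where $\Omega:\mathbf R^s\times\mathbf R^s\to2^{\mathbf R^s}$ describes the admissible perturbations. Suitable choices of $\Omega$ give linearly constrained Lagrangian methods and several variants of sequential quadratic programming.

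The regularity condition behind the local theory comes from Bonnans [1]. It is also known as strong metric subregularity of $\Phi+N$; see [2].

**Definition 1.1** A solution $\bar z$ of GE (1.1) is *semistable* if there is $M>0$ such that

$$\|y-\bar z\|\le M\|r\|$$

for all $(y,r)$ sufficiently near $(\bar z,0)$ with $r\in\Phi(y)+N(y)$.

Bonnans [1] proved local superlinear convergence of exact JNM to a semistable solution, for smooth $\Phi$ and subproblems having small solutions. The main result of [6], restated below as Theorem 2.1, extends this to (1.2) with perturbations of higher than first order; see also the book [7]. Related frameworks were developed by Fischer [4], Izmailov and Kurennoy [5], Dontchev and Rockafellar [3], Klatte and Kummer [10], and Cibulka, Dontchev and Kruger [2, Sect. 6].

Our contribution is a simpler proof of the theorem of [6]. We keep the basic idea of [1, 6]: the new iterate solves (1.1) up to a residual, the mean value inequality bounds that residual, and semistability turns the bound into an error estimate. Deducing convergence and its rate from an estimate for one step is also classical; see [11, Chap. 10] and, for inclusions, [10].

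What we change is the scale in which a step is measured. In [6] the residual is compared with $\|z^{k+1}-z^k\|+\|z^k-\bar z\|$. The resulting inequalities must then be solved for the new error, separately for convergence and for each rate. We compare the residual with the *larger of the old and the new error*. The new error turns out to be much smaller than this maximum, so the maximum is the old error, and the estimate already has its final form. The device is elementary, but we do not know of an earlier proof of the theorem based on it.

Section 2 contains the complete proof, followed by a comparison with earlier arguments. Section 3 shows that the auxiliary rate result on which [6] relies is now a by-product.

We write $B_t$ for the closed ball of radius $t$ centered at $\bar z$. The relation $a=o(b)$ means that for every $\eta>0$ one has $a\le\eta b$ sufficiently near the limit, and $a=O(b)$ means the same for some $\eta>0$. Convergence $z^k\to\bar z$ is *superlinear* if $\|z^{k+1}-\bar z\|=o(\|z^k-\bar z\|)$, and *quadratic* if $\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2)$. The mean value inequality [9, Chap. XVII, §1.3] states that if $\Phi$ is differentiable at every point of the segment $[z,y]$, then

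$$\|\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\|\le\|y-z\|\sup_{u\in[z,y]}\|\Phi'(u)-\Phi'(z)\|. \tag{1.3}$$

## 2 Local convergence of the inexact Josephy–Newton method

Call a pair $(z,y)$ a *step* if iJNM can move from $z$ to $y$, that is, if there is $\omega$ such that

$$\omega\in\Omega(z,y-z),\qquad \Phi(z)+\Phi'(z)(y-z)+\omega+N(y)\ni0. \tag{2.1}$$

The *length* of the step is $\|y-z\|$, and its *radius* is

$$t=\max\{\|z-\bar z\|,\ \|y-\bar z\|\}. \tag{2.2}$$

The following are the assumptions of [6], written with $y$ in place of $z+\zeta$.

**(iJNM1)** Every $z$ near $\bar z$ starts a step $(z,y(z))$, and $\|y(z)-z\|\to0$ as $z\to\bar z$. As in [6], the value $z=\bar z$ is not excluded.

**(iJNM2)** As $(z,y)\to(\bar z,\bar z)$, uniformly over the triples $(z,y,\omega)$ satisfying (2.1),

$$\|\omega\|=o(\|y-z\|+\|z-\bar z\|).$$

For the quadratic rate, [6] adds the following requirements.

**(Q)** $\|\Phi'(u)-\Phi'(\bar z)\|=O(\|u-\bar z\|)$ as $u\to\bar z$, and (iJNM2) holds with the stronger bound

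$$\|\omega\|=O(\|y-z\|^2+\|y-z\|\,\|z-\bar z\|+\|z-\bar z\|^2).$$

We first examine a single step. Solvability of subproblems plays no role here.

**Proposition 2.1** *Let $\bar z$ be a semistable solution of GE (1.1), let $\Phi$ be differentiable around $\bar z$ with $\Phi'$ continuous at $\bar z$, and let* (iJNM2) *hold. Then, uniformly over steps $(z,y)$ of radius $t\to0$,*

$$\|y-\bar z\|=o(t),\qquad\text{and under (Q),}\qquad\|y-\bar z\|=O(t^2). \tag{2.3}$$

*Consequently, there is $\delta>0$ such that every step of radius $t\le2\delta$ satisfies*

$$\|y-\bar z\|\le t/2,\qquad t=\|z-\bar z\|. \tag{2.4}$$

*Proof* For $t=0$ all the claims are trivial, so let $t>0$ be small. By (2.1),

$$r:=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)-\omega\ \in\ \Phi(y)+N(y).$$

The segment $[z,y]$ lies in $B_t$, so $\|y-z\|\le 2t$. By (1.3) and the triangle inequality,

$$\|r\|\le4t\sup_{u\in B_t}\|\Phi'(u)-\Phi'(\bar z)\|+\|\omega\|.$$

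Both terms on the right are $o(t)$: the first by continuity of $\Phi'$ at $\bar z$, and the second by (iJNM2), since $\|y-z\|+\|z-\bar z\|\le3t$. Under (Q), both are $O(t^2)$. In particular $(y,r)\to(\bar z,0)$ as $t\to0$, so semistability gives $\|y-\bar z\|\le M\|r\|$ for small $t$. This proves (2.3).

By (2.3), we can choose $\delta>0$ such that $\|y-\bar z\|\le t/2$ whenever $t\le2\delta$. The maximum in (2.2) is then not attained at $y$, so it is attained at $z$. This proves (2.4). □

The main theorem now requires no further estimate of the residual.

**Theorem 2.1** ([6, Theorem 2.1]) *Let $\bar z$ be a semistable solution of GE (1.1), let $\Phi$ be differentiable around $\bar z$ with $\Phi'$ continuous at $\bar z$, and let* (iJNM1) *and* (iJNM2) *hold.*

*Then there is $\delta>0$ with the following property. Every $z^0$ sufficiently near $\bar z$ starts a sequence $\{z^k\}$ in which, for all $k\ge0$, the point $z^{k+1}$ solves (1.2) and*

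$$\|z^{k+1}-z^k\|\le\delta. \tag{2.5}$$

*Every such sequence converges to $\bar z$ superlinearly, and quadratically if* (Q) *holds.*

*Proof* Take $\delta$ from Proposition 2.1. By (iJNM1), there is $\varepsilon\in(0,\delta]$ such that every $z\in B_\varepsilon$ starts a step of length at most $\delta$. Any step $(z,y)$ with $z\in B_\varepsilon$ and length at most $\delta$ has radius at most $\varepsilon+\delta\le2\delta$. By (2.4), its radius equals $\|z-\bar z\|$, and $\|y-\bar z\|\le\|z-\bar z\|/2$. In particular, $y\in B_\varepsilon$.

Hence such steps can be continued indefinitely from any $z^0\in B_\varepsilon$, and $\|z^k-\bar z\|\le2^{-k}\varepsilon\to0$ however they are chosen. The step $(z^k,z^{k+1})$ has radius $\|z^k-\bar z\|$, so (2.3) is exactly the assertion about the rates. □

We now compare this with the closest earlier arguments. In [6], the residual is estimated three times, and each time the new error is isolated by a different computation:

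- a limit of quotients for the superlinear rate;
- a bound on quotients for the quadratic rate;
- an absorption argument with tuned constants for convergence.

The last argument is run first for the step supplied by (iJNM1), and then for an arbitrary step satisfying (2.5). Sequences that reach $\bar z$ form a separate case. Above, the residual is estimated once and semistability is applied once. The identity $t=\|z-\bar z\|$ replaces all three computations, and no quotient of errors is formed.

The analysis in [2, Sect. 6] also treats convergence first and the rate afterwards. For its inexact scheme [2, Theorem 6.3], whose perturbations have a different form, it begins by transferring semistability to the GE linearized at $\bar z$, using a perturbation result [2, Corollary 2.2]. Neither the transfer nor the second pass is needed here.

Proposition 2.1 also clarifies a point raised in [6] about the localization condition of Fischer [4], which in our setting reads $\|y-z\|\le\Delta\|z-\bar z\|$. Under the assumptions of the proposition, for fixed $\Delta>1$ and $z$ near $\bar z$, this condition selects the same steps as $\|y-z\|\le\delta$. It implies the latter once $\Delta\|z-\bar z\|\le\delta$. Conversely, if $z\in B_\delta$ and $\|y-z\|\le\delta$, then $t=\|z-\bar z\|$ and $\|y-z\|\le t+o(t)\le\Delta t$ for small $t$.

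## 3 A posteriori rate estimates and quasi-Newton methods

The proof in [6] obtains its rates from a separate result about sequences already known to converge. We did not use that result, and it follows from Proposition 2.1.

**Corollary 3.1** ([6, Proposition 2.1]) *Let $\bar z$ be a semistable solution of GE (1.1), and let $\Phi$ be differentiable around $\bar z$ with $\Phi'$ continuous at $\bar z$. Suppose that $z^k\to\bar z$ and*

$$\Phi(z^k)+\Phi'(z^k)(z^{k+1}-z^k)+\omega^k+N(z^{k+1})\ni0$$

*for all $k$, where $\|\omega^k\|=o(d_k)$ with $d_k=\|z^{k+1}-z^k\|+\|z^k-\bar z\|$.*

*Then the convergence is superlinear. It is quadratic if also $\|\omega^k\|=O(d_k^2)$ and $\|\Phi'(u)-\Phi'(\bar z)\|=O(\|u-\bar z\|)$ as $u\to\bar z$.*

*Proof* Let $\Omega(z,\zeta)$ consist of those $\omega^k$ for which $(z^k,z^{k+1}-z^k)=(z,\zeta)$ and $d_k>0$. Given any index $K$, a sufficiently small positive value of $d_k$ forces $k>K$. Hence (iJNM2) holds, and the additional assumptions give (Q).

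The pairs $(z^k,z^{k+1})$ with $d_k>0$ are steps of radius at most $d_k$, and $d_k\to0$. So (2.3) and (2.4) give the required bounds for these pairs when $k$ is large. If $d_k=0$, then $z^{k+1}=\bar z$ and the bounds are trivial. □

As observed in [6], this covers the quasi-Newton iteration in which a matrix $J_k$ replaces $\Phi'(z^k)$. One takes $\omega^k=(J_k-\Phi'(z^k))(z^{k+1}-z^k)$, and the Dennis–Moré condition $\|\omega^k\|=o(\|z^{k+1}-z^k\|)$ gives the required bound $\|\omega^k\|=o(d_k)$.
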